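\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\IS}{\mathrm{IS}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Exact Iteration Lengths for Independence Metropolis-Hastings in High Dimensions: Second-Order Profiles and the Cost Relative to Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
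\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, how many iterations the independence Metropolis-Hastings algorithm needs in high dimensions to reach a given worst-case expected absolute error over bounded functions. Brown (2026) found the logarithm of this number up to an error that is small compared with the diverging width of the cutoff window. We prove an explicit finite-sample formula for the risk whose error is quadratic, up to logarithms, in the concentration function of the log weight. Under a local limit condition, it follows that the iteration length is a quantile of the importance weight times an explicit constant depending only on the tolerance. The result covers nonlattice product measures and Laplace proposals for Bayesian logistic regression. We also find the constant for self-normalized importance sampling. The limiting ratio of the two sample sizes tends to $e^{1-\gamma}\approx1.53$ as the tolerance decreases, where $\gamma$ is Euler's constant. Finally, we give necessary and sufficient conditions for logarithmic cutoff, and the order of the risk at every iteration length.
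\end{abstract}

\section{Introduction}

The independence Metropolis-Hastings (IMH) algorithm \citep{hastings,tierney} turns independent draws from a tractable proposal into a Markov chain with a prescribed target. Each iteration costs one draw and one evaluation of the importance weight, so the cost of a simulation is decided by its length. In high dimensions this length is often exponential. An estimate that is sharp on the logarithmic scale can then be wrong by an arbitrarily large factor.

Let $\Pi$ be the target, $\Q$ the proposal and $w=d\Pi/d\Q$ the importance weight. For the IMH process $(X_t)_{t\ge0}$ with $X_0\sim\Q$, define the risk and the iteration length by
\begin{equation}\label{eq:risk}
R_T=\sup_{\norm{f}_\infty\le1}\E\left|\frac1T\sum_{t=0}^{T-1}f(X_t)-\int f\,d\Pi\right|,
\qquad
T_\e=\inf\{T\ge1:R_T\le\e\},
\end{equation}
where $\e\in(0,2)$. \citet{brown} studied these quantities along sequences $(\Q_n,\Pi_n)$. For $T_n\to\infty$, his Theorem~1 says that $R_{T_n}\to0$ exactly when $w_n/T_n\to0$ in $\Pi_n$ probability. His Theorem~2 describes the transition in terms of the mean $H_n$ and variance $\sigma_n^2$ of $\log w_n$ under $\Pi_n$. If $H_n\to\infty$ and $\log w_n/H_n\to1$, then $\log T_\e/H_n\to1$. If $\sigma_n\to\infty$ and $\log w_n$ is asymptotically normal, then the risk at time $\exp(H_n+z\sigma_n)$ tends to $2(1-\Phi(z))$, where $\Phi$ is the standard normal distribution function. This profile locates the iteration length only within a factor $\exp(o(\sigma_n))$.

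We replace that factor by $1+o(1)$. Section~\ref{sec:main} gives a finite-sample formula for $R_T$ with no assumption on moments or on the shape of the weight distribution (Theorem~\ref{thm:formula}). Under a local limit condition we deduce that
\[
T_\e\sim\Lambda(\e/2)\times\{\text{the }(1-\e/2)\text{-quantile of }w_n\text{ under }\Pi_n\},
\]
where $\Lambda$ is an explicit function that does not depend on the model (Theorem~\ref{thm:length}). The same section characterizes logarithmic cutoff and the continuous cutoff profiles (Theorem~\ref{thm:criteria}). Section~\ref{sec:applications} computes $T_\e$ for each of Brown's examples and for general product measures. Section~\ref{sec:is} carries out the analysis for self-normalized importance sampling, which has the same first-order profile and a different constant. Section~\ref{sec:order} finds $R_T$ up to constant factors for every $T$, which is a quantitative form of Brown's Theorem~1.

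Most quantitative theory for the IMH algorithm concerns the distribution of a single state. \citet{mengersen} and \citet{liu} treat bounded weights, and \citet{roberts}, \citet{djkw} and \citet{daeijavad} treat unbounded weights. \citet{shin} obtain total variation bounds for the proposal start. Such bounds control the bias of the time average but not its fluctuations, and both contribute to $\Lambda$. Asymptotic variances for a fixed pair were studied by \citet{dl}. For importance sampling, \citet{cd} found the sample size on the logarithmic scale, and \citet{block} gave bounds that are sharp up to constant factors over families of targets. That a sample of critical size sees only a fraction of the mass is familiar from sums of random exponentials \citep{benarous}. Our expansion is in the spirit of the classical single large jump principle for heavy-tailed sums. We know of no earlier result that identifies the constant in the high-dimensional iteration length for the risk \eqref{eq:risk}, for either algorithm.

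\section{Background and Motivation}
\label{sec:background}

The state space $\X$ is a standard Borel space, all sets and functions are Borel, and $w$ is finite everywhere. We write $\Pi(f)=\int f\,d\Pi$ and $\osc f=\sup f-\inf f$, and $I_B$ is the indicator of $B$. Note that $\Pi(w=0)=0$.

Let $Y_0,Y_1,\ldots$ have law $\Q$ and let $U_1,U_2,\ldots$ be uniform on $(0,1)$, all independent. Set $X_0=Y_0$. For $t\ge1$, the proposal $Y_t$ is accepted and $X_t=Y_t$ if $U_tw(X_{t-1})\le w(Y_t)$. Otherwise $X_t=X_{t-1}$. The kernel $\P$ of this process is reversible with respect to $\Pi$. The probability $a(v)$ of an acceptance from a state of weight $v$ is nonincreasing in $v$, with $a(0)=1$ and
\begin{equation}\label{eq:accept}
a(v)=\Q\left(1\wedge\frac wv\right)=\Pi\left(\frac1{v\vee w}\right),\qquad v>0.
\end{equation}

Let $L=T^{-1}\sum_{t<T}\delta_{X_t}$ and $\Err(B)=\E|L(B)-\Pi(B)|$. Any $f$ with $\norm f_\infty\le1$ equals $-1+\int_{-1}^1I_{\{f>s\}}\,ds$, and $f=2I_B-1$ is admissible in \eqref{eq:risk}. Hence
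\begin{equation}\label{eq:sets}
R_T=2\sup_B\Err(B).
\end{equation}
If no proposal falls in $B$, then $L(B)=0$. This gives the lower bound of \citet[Theorem~3]{brown},
\begin{equation}\label{eq:avoid}
R_T\ge2\Pi(B)(1-\Q(B))^T\ge2\Pi(B)-2T\Q(B).
\end{equation}

We also use the common random numbers coupling \citep{liu,roberts,djkw}. Run two processes with the same $(Y_t,U_t)_{t\ge1}$. When the one with the larger weight accepts, so does the other, and they agree from then on. When it rejects, the proposal has smaller weight than its state. The order of the two weights is therefore preserved, and
\begin{equation}\label{eq:contract}
|\P^tg(x)-\P^tg(y)|\le\{1-a(w(x)\vee w(y))\}^t\osc g.
\end{equation}
In a maximal coupling of $X_0\sim\Q$ and $X_0'\sim\Pi$, either $X_0=X_0'$ or $w(X_0)<1<w(X_0')$. Consequently
\begin{equation}\label{eq:monotone}
\E\,g(w(X_t))\le\Pi(g(w))\qquad\text{for all $t$ and all bounded nondecreasing }g.
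\end{equation}

The following picture motivates our formula and is not used in the proofs. Let $p=\Pi(w>T)$ and suppose $\log w$ is widely spread. States with $w\ll T$ are averaged accurately, and states with $w\gg T$ are never proposed. This gives the first-order risk $2p$. The correction comes from the rare runs that visit a state of weight $T/x$ with $x$ of order one. Such a visit begins at a uniform time and ends at rate $(1-p)x/T$. It therefore occupies more than a fraction $t$ of the run with probability about $(1-t)e^{-(1-p)xt}$. The visit reduces the error until its length reaches the missing mass $p$, and increases the error afterwards.

\section{Second-order Convergence Theory and Iteration Lengths}
\label{sec:main}

For $p\in(0,1)$ and $x>0$, define
\begin{equation}\label{eq:G}
G_p(x)=1+x\int_0^1\sgn(t-p)(1-t)e^{-(1-p)xt}\,dt.
\end{equation}
With $y=(1-p)x$, integration gives
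\begin{equation}\label{eq:Gclosed}
G_p(x)=2e^{-py}-\frac p{1-p}+\frac{1+e^{-y}-2e^{-py}}{(1-p)y}.
\end{equation}
Thus $G_p(x)$ is jointly continuous, and for each $\eta\in(0,1/2)$ there is an $x_\eta>1$ such that
\begin{equation}\label{eq:Gfacts}
|G_p(x)-1|\le x\wedge\frac1{1-p},
\qquad
G_p(x)\le0\quad\text{if }x\ge x_\eta\text{ and }\eta\le p\le1-\eta.
\end{equation}
We measure the spread of the log weight by its concentration function
\[
\theta=\sup_{u>0}\Pi(u<w\le eu).
\]

\begin{theorem}\label{thm:formula}
For every $\eta\in(0,1/2)$ there is a constant $c_\eta$, depending only on $\eta$, with the following property. For every pair $(\Q,\Pi)$ and every $T\ge1$ such that $p=\Pi(w>T)$ lies in $[\eta,1-\eta]$,
\[
\left|R_T-2\int_\X G_p(T/w)_+\,d\Pi\right|\le c_\eta\,\theta^2\log^2(e/\theta).
\]
\end{theorem}

By \eqref{eq:Gfacts}, the integral equals $p+O(\theta)$. Brown's normality assumption implies $\theta_n\to0$, so his Gaussian profile is the leading term of Theorem~\ref{thm:formula}. Multiplying $T$ by a constant changes $p$ by only $O(\theta)$. An error $o(\theta)$ is therefore what is needed to identify the constant in $T_\e$. That constant is
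\begin{equation}\label{eq:Lambda}
\Lambda(p)=\exp\left(\int_0^\infty\left\{G_p(x)_+-I_{\{x<1\}}\right\}\frac{dx}x\right),
\end{equation}
where the integral converges by \eqref{eq:Gfacts}. For orientation, numerical integration gives $\Lambda(1/2)\approx1.57$.

\begin{theorem}\label{thm:length}
Let $\e\in(0,2)$ and $p=\e/2$. Suppose there are $u_n>0$ and positive $\kappa_n\to0$ such that $\theta_n=O(\kappa_n)$ and
\begin{equation}\label{eq:local}
\Pi_n(w_n>e^su_n)=p-s\kappa_n+o(\kappa_n)\qquad\text{for every }s\in\R.
\end{equation}
If $T_n$ are integers with $\log(T_n/u_n)\to s\in\R$, then
\begin{equation}\label{eq:second}
R_{T_n}(\Q_n,\Pi_n)=\e+2\kappa_n\{\log\Lambda(p)-s\}+o(\kappa_n).
\end{equation}
Moreover,
\[
\lim_{n\to\infty}\frac{T_\e(\Q_n,\Pi_n)}{u_n}=\Lambda(\e/2).
\]
\end{theorem}

Condition \eqref{eq:local} is a local limit theorem for $\log w_n$ at its $(1-p)$-quantile. It does not follow from asymptotic normality alone, and we verify it for the examples in Section~\ref{sec:applications}. On coarser scales no such condition is needed, and we obtain equivalences. Brown proved the sufficiency in (a) for $b_n=H_n$, and the sufficiency in (b) for Gaussian limits.

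\begin{theorem}\label{thm:criteria}
Let $b_n\to\infty$.

(a) We have $\log T_\e(\Q_n,\Pi_n)/b_n\to1$ for every $\e\in(0,2)$ if and only if $\log w_n/b_n\to1$ in $\Pi_n$ probability.

(b) Let $\sigma_n\to\infty$ with $b_n/\sigma_n\to\infty$, let $F$ be a continuous distribution function, and let $T_n(z)=\lceil\exp(b_n+z\sigma_n)\rceil$. Then $R_{T_n(z)}(\Q_n,\Pi_n)\to2(1-F(z))$ for every $z\in\R$ if and only if $(\log w_n-b_n)/\sigma_n$ converges weakly to $F$ under $\Pi_n$.
\end{theorem}

The proofs rest on three lemmas. The first removes the states of small weight from the supremum in \eqref{eq:sets}. Splitting at a level set of $w$ and centering on that set is taken from the proof of \citet[Theorem~3]{brown}. We add a convexity step, which avoids paying for the mass outside the level set.

\begin{lemma}\label{lem:low}
Let $u>0$ and $C=\{w\le u\}$. Suppose $h=\Pi(C)>0$ and set $\bar w=\Pi(wI_C)/h$. Then $1/a(v)\le(v+\bar w)/h$ for all $v\ge0$. If $\psi$ vanishes off $C$, $\Pi(\psi)=0$ and $\osc\psi\le1$, then
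\begin{equation}\label{eq:poisson}
\sum_{t\ge0}|\P^t\psi|\le\frac{w+2\bar w}h\,I_C.
\end{equation}
Furthermore,
\begin{align}
0\le\frac{R_T}2-\sup_{B\subseteq C^c}\Err(B)&\le\frac1h\sqrt{\frac{6\,\Pi(w\wedge u)}T},\label{eq:reduce}\\
\sup_{B\subseteq C^c}\Err(B)&\le\max\{1-h,\,2h(1-h)\}.\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi_C=\Pi(\cdot\mid C)$. By \eqref{eq:accept} and Jensen's inequality, $a(v)\ge h\,\Pi_C(1/(v+w))\ge h/(v+\bar w)$ for $v>0$. The case $v=0$ follows by monotonicity.

For $x\notin C$ we have $\P\psi(x)=\Q(w\psi)/w(x)=0$. By induction, $\P^t\psi$ vanishes off $C$ and has $\Pi_C$-mean zero. For $x\in C$, averaging \eqref{eq:contract} over $y\sim\Pi_C$ and summing over $t$ gives
\[
\sum_{t\ge0}|\P^t\psi(x)|\le\int\frac{\Pi_C(dy)}{a(w(x)\vee w(y))}\le\frac{w(x)+2\bar w}h.
\]

Given any set $B$, put $b=\Pi_C(B)$ and $\psi=(I_B-b)I_C$, so that
\begin{equation}\label{eq:convex}
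I_B=\psi+bI_{B\cup C}+(1-b)I_{B\setminus C}.
\end{equation}
Since $\Err(B\cup C)=\Err(C^c\setminus B)$, it follows that $\Err(B)\le\E|L(\psi)|+\sup_{B'\subseteq C^c}\Err(B')$. The Markov property, $|\psi|\le1$, \eqref{eq:poisson} and \eqref{eq:monotone} give
\[
\E\{L(\psi)^2\}\le\frac2{T^2}\sum_{s<T}\E\sum_{t\ge0}|\P^t\psi(X_s)|
\le\frac{2\{\Pi(w\wedge u)+2\bar w\}}{hT}\le\frac{6\,\Pi(w\wedge u)}{h^2T}.
\]
This proves \eqref{eq:reduce}. For $B\subseteq C^c$, both $q=\Pi(B)$ and $l=\E L(B)$ lie in $[0,1-h]$, by \eqref{eq:monotone}. Since $0\le L(B)\le1$, we have $\Err(B)\le q(1-l)+l(1-q)$. This expression is largest at a corner of $[0,1-h]^2$, which gives \eqref{eq:crude}.
\end{proof}

The second lemma shows that visits to states of weight comparable to $T$ rarely interact. For $K>1$, partition $\X$ into
\[
C=\{w\le T/K\},\qquad M=\{T/K<w\le KT\},\qquad D=\{w>KT\}.
\]
The probability that one of $Y_0,\ldots,Y_{T-1}$ lies in $D$ is at most $T\Q(D)\le1/K$. For $0\le s<T$, define
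\[
\tau_s=\min\{t>s:U_tw(Y_s)\le w(Y_t)\},
\qquad
\ell_s=\frac{(\tau_s\wedge T)-s}T\,I_M(Y_s).
\]
For $Y_s\in M$, this is the fraction of the run that the process would spend at $Y_s$ if it accepted $Y_s$. Let $\xi_s=\ell_s$ if $s=0$ or $Y_s$ is accepted, and let $\xi_s=0$ otherwise. Then $L(B\cap M)=\sum_s\xi_sI_B(Y_s)$ for every $B$.

\begin{lemma}\label{lem:sojourn}
Suppose $\Pi(C)>0$ and let $m=\Pi(M)/\Pi(C)$. Then $\Prob(X_t\notin C)\le m+1/K$ for $t<T$, and
\[
\E\sum_s\ell_s\le m,\qquad
\E\sum_s(\ell_s-\xi_s)\le m\left(m+\frac1K\right),\qquad
\E\sum_{s<t}\xi_s\xi_t\le2m^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:accept}, $w\,a(w)\ge\Pi(C)$ on $M$, so $\int_Ma(w)^{-1}d\Q\le m$. Given $Y_s$, the variable $\tau_s-s$ is geometric with mean $1/a(w(Y_s))$. Hence $\E\ell_s\le m/T$, and
\[
\Prob(X_t\in M)\le\sum_{s\le t}\Prob(Y_s\in M,\ \tau_s>t)\le\int_M\sum_{k\ge0}(1-a(w))^k\,d\Q\le m.
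\]
Together with $\Prob(X_t\in D)\le1/K$, this proves the first two claims.

A proposal $Y_s\in M$ can be rejected only if $X_{s-1}\notin C$. That event is independent of $\ell_s$, which gives the third claim.

If $\xi_s>0$, then all proposals strictly between times $s$ and $\tau_s$ are rejected. Therefore
\[
\xi_s\sum_{t>s}\xi_t\le\ell_s\Bigl(I_M(Y_{\tau_s})+\sum_{\tau_s<t<T}\ell_t\Bigr).
\]
Condition on $Y_s=x\in M$ and on $\tau_s$, which together determine $\ell_s$. The variables $(Y_t,U_t)$ with $t>\tau_s$ keep their law, so the last sum has conditional mean at most $m$. The conditional probability that $Y_{\tau_s}\in M$ is
\[
\frac1{a(w(x))}\int_M\left(1\wedge\frac{w}{w(x)}\right)d\Q\le\frac{\Pi(M)}{w(x)a(w(x))}\le m.
\]
Taking expectations and summing over $s$ gives the last claim.
\end{proof}

We now choose $K$. In the setting of Theorem~\ref{thm:formula}, put
\[
K=\theta^{-4},\qquad\delta=\theta\log(e/\theta),
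\]
so that $K^{-1/2}\le\delta^2$. Until the end of the proof of that theorem, implied constants depend only on $\eta$. We may assume that $\theta$ is below a small constant depending on $\eta$, because both terms compared in the theorem are bounded. Since $\Pi(w\le\theta)\le\theta$, the definition of $\theta$ gives
\begin{equation}\label{eq:smallweights}
\Pi(w\le v)\le\theta+\theta\lceil\log(v/\theta)\rceil,\qquad v\ge1.
\end{equation}
As $\Pi(w\le T)\ge\eta$, this forces $T\ge K^4$. The definition of $\theta$ also gives
\begin{equation}\label{eq:masses}
\Pi(T/K<w\le K^2T)=O(\delta),\quad\Pi(C)=1-p+O(\delta),\quad\Pi(D)=p+O(\delta).
\end{equation}
For $q>0$ and $l\ge0$, let
\[
\phi_q(l)=|l-q|-q=2(l-q)_+-l=\int_0^l\sgn(t-q)\,dt.
\]

The third lemma performs the optimization over sets. We state it for a general random measure so that it also applies to importance sampling.

\begin{lemma}\label{lem:expand}
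With these choices, let $L$ be any random probability measure defined jointly with $Y_0,\ldots,Y_{T-1}$, and let $\Err(B)=\E|L(B)-\Pi(B)|$. Let $0\le\xi_s\le\ell_s$ be any random variables that vanish unless $Y_s\in M$. Let $G$ be continuous, with $|G(x)-1|\le x$ for all $x>0$ and $G(x)\le0$ for $x\ge K$. Assume the following.
\begin{itemize}
\item[(i)] $\sup_B\Err(B)=\sup_{B\subseteq C^c}\Err(B)+O(\delta^2)$.
\item[(ii)] $\E|L(B)-\sum_s\xi_sI_B(Y_s)|=O(\delta^2)$, uniformly in $B\subseteq C^c$.
\item[(iii)] $\E\sum_s\ell_s=O(\delta)$, $\ \E\sum_s(\ell_s-\xi_s)=O(\delta^2)$ and $\E\sum_{s<t}\xi_s\xi_t=O(\delta^2)$.
\item[(iv)] $w(y)^{-1}\sum_s\E\{\phi_p(\ell_s)\mid Y_s=y\}=G(T/w(y))-1+O(\delta)$, uniformly in $y\in M$.
\end{itemize}
Then $\sup_B\Err(B)=\int G(T/w)_+\,d\Pi+O(\delta^2)$.
\end{lemma}

\begin{proof}
By (ii) and (iii), there is a constant $c$ such that $|\Err(B)-\Pi(B)|\le\E L(B)\le c\delta$ for all $B\subseteq C^c$. Call $B\subseteq C^c$ \emph{large} if $\Pi(B)\ge\Pi(D)-2c\delta$. Every other subset of $C^c$ has $\Err(B)<\Err(D)$, so the supremum on the right of (i) can be taken over large sets.

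Fix a large set $B$. By \eqref{eq:masses}, $q=\Pi(B)=p+O(\delta)$, and in particular $q\ge\eta/2$. The function $\phi_q$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:phi}
0\le\phi_q(l+l')-\phi_q(l)-\phi_q(l')\le\frac{4ll'}q,
\qquad
|\phi_q(l)-\phi_p(l)|\le\frac{2|q-p|}{p\wedge q}\,l.
\end{equation}
Indeed, $(l+l'-q)_+-(l-q)_+-(l'-q)_+$ lies between $0$ and $l\wedge l'$, and it vanishes unless $l\vee l'>q/2$. Likewise, $|\phi_q(l)-\phi_p(l)|$ is at most $2|q-p|$, and it vanishes unless $l>p\wedge q$. By induction, the first inequality in \eqref{eq:phi} bounds $|\phi_q(\sum_sl_s)-\sum_s\phi_q(l_s)|$ by $4q^{-1}\sum_{s<t}l_sl_t$.

We have $\Err(B)=q+\E\phi_q(L(B))$. Applying (ii), and then (iii) with \eqref{eq:phi}, gives
\begin{align*}
\Err(B)&=q+\E\,\phi_q\Bigl(\sum_s\xi_sI_B(Y_s)\Bigr)+O(\delta^2)\\
&=q+\sum_s\E\{\phi_q(\xi_s)I_B(Y_s)\}+O(\delta^2)\\
&=q+\sum_s\E\{\phi_p(\ell_s)I_B(Y_s)\}+O(\delta^2).
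\end{align*}
By (iv) and $\Pi(M)=O(\delta)$, the last sum is $\int_{B\cap M}\{G(T/w)-1\}\,d\Pi+O(\delta^2)$. On $D$ we have $|G(T/w)-1|\le1/K$. Hence, uniformly over large sets,
\[
\Err(B)=\int_BG(T/w)\,d\Pi+O(\delta^2).
\]
The integral is at most $\int G(T/w)_+\,d\Pi$. Since $G(T/w)\le0$ $\Pi$-almost everywhere on $C$, equality holds for $B=C^c\cap\{G(T/w)>0\}$. This set contains $D$, so it is large.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
We apply Lemma~\ref{lem:expand} to the IMH process with $G=G_p$, which is allowed by \eqref{eq:Gfacts}. Condition (i) is \eqref{eq:reduce} with $u=T/K$, whose right side is $O(K^{-1/2})$. The difference in (ii) is $L(B\cap D)$, which has mean at most $1/K$. Condition (iii) follows from Lemma~\ref{lem:sojourn} and \eqref{eq:masses}.

For (iv), fix $y\in M$ and write $v=w(y)$, $x=T/v\le K$ and $a=a(v)\le K/T$. By \eqref{eq:accept},
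\[
\Pi(C)\le va=\Pi\left(1\wedge\frac vw\right)\le\Pi(w\le K^2T)+\frac1K,
\]
so $va=1-p+O(\delta)$. Let $t\in[0,1)$ and $k=\lfloor tT\rfloor$. Given $Y_s=y$, we have $\ell_s>t$ exactly when $\tau_s-s>k$ and $s<T-k$. Therefore
\[
\frac1v\sum_{s<T}\Prob(\ell_s>t\mid Y_s=y)=x\left(1-\frac kT\right)(1-a)^k
=x(1-t)e^{-aTt}+O(K^3/T).
\]
Here we used $|(1-a)^k-e^{-ak}|\le ka^2\le K^2/T$ and $|k-tT|\le1$. The error is $O(1/K)$ because $T\ge K^4$. Finally, $aT=(va)x$ and
\[
x\int_0^\infty\left|e^{-(va)xt}-e^{-(1-p)xt}\right|dt=\left|\frac1{va}-\frac1{1-p}\right|=O(\delta).
\]
Multiplying the tail probabilities by $\sgn(t-p)$ and integrating over $t\in[0,1)$ gives (iv). Lemma~\ref{lem:expand} and \eqref{eq:sets} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
By monotonicity, \eqref{eq:local} holds locally uniformly in $s$. Since $\theta_n\to0$ and $\Pi_n(w_n\le u_n)\to1-p$, the bound \eqref{eq:smallweights} shows that $u_n\to\infty$.

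Let $\log(T_n/u_n)\to s$. Then $p_n=\Pi_n(w_n>T_n)=p-s\kappa_n+o(\kappa_n)$. Let $\nu_n$ be $\kappa_n^{-1}$ times the law of $\log(w_n/T_n)$ under $\Pi_n$, and let $g_p(r)=G_p(e^{-r})_+-I_{\{r>0\}}$. Theorem~\ref{thm:formula} gives
\[
\tfrac12R_{T_n}=p_n+\kappa_n\int g_{p_n}\,d\nu_n+o(\kappa_n).
\]
By \eqref{eq:local}, the $\nu_n$-mass of each bounded interval tends to its length. Since $\theta_n=O(\kappa_n)$, the $\nu_n$-masses of all unit intervals are bounded uniformly in $n$. The functions $g_{p_n}$ converge locally uniformly to $g_p$, which is continuous except at $0$. By \eqref{eq:Gfacts}, they vanish on a common left half-line and satisfy $|g_{p_n}(r)|\le e^{-r}$ for $r>0$. Hence $\int g_{p_n}\,d\nu_n\to\int g_p(r)\,dr=\log\Lambda(p)$, which proves \eqref{eq:second}.

To pass to $T_\e$ we must exclude all earlier times, since we have not shown $R_T$ to be monotone. For any $T$,
\[
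T\Q_n(w_n>T)=\int_{\{w_n>T\}}\frac T{w_n}\,d\Pi_n\le\theta_n\sum_{k\ge0}e^{-k}\le2\theta_n.
\]
Thus \eqref{eq:avoid} gives $R_T\ge\e+2S\kappa_n-4\theta_n+o(\kappa_n)$, uniformly over $T\le e^{-S}u_n$. Fix $S$ so large that this exceeds $\e$ for all large $n$. Now fix $\zeta>0$. For all large $n$, we also have $R_T>\e$ whenever $e^{-S}\le T/u_n\le e^{-\zeta}\Lambda(p)$. Otherwise, a subsequence of exceptions along which $T/u_n$ converges would contradict \eqref{eq:second}. At $T=\lceil e^\zeta\Lambda(p)u_n\rceil$, \eqref{eq:second} gives $R_T<\e$ for large $n$. Letting $\zeta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criteria}]
(a) Fix $\zeta\in(0,1/2)$. Suppose $\log w_n/b_n\to1$. By \eqref{eq:avoid} with $B=\{w_n>e^{(1-\zeta)b_n}\}$, the risk tends to $2$ uniformly over $T\le e^{(1-2\zeta)b_n}$. By \eqref{eq:reduce} and \eqref{eq:crude} with $u=e^{(1+\zeta)b_n}$, it tends to $0$ at $T=\lceil e^{(1+2\zeta)b_n}\rceil$. This proves the cutoff.

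Conversely, suppose the cutoff holds. Applying \eqref{eq:avoid} at $T=T_\e$ gives
\[
\limsup_n\Pi_n(w_n>e^{(1+\zeta)b_n})\le\e/2
\]
for every $\e$, so this probability tends to zero. Suppose that $\Pi_n(w_n\le e^{(1-2\zeta)b_n})\ge h_0>0$ along a subsequence. At $T=\lceil e^{(1-\zeta)b_n}\rceil$, the bounds \eqref{eq:reduce} and \eqref{eq:crude} then give $\limsup R_T\le2\max\{1-h_0,1/2\}<2$ along it. This contradicts the cutoff for $\e$ close to $2$.

(b) By Helly's theorem, every subsequence has a further subsequence along which the distribution functions of $(\log w_n-b_n)/\sigma_n$ converge to a nondecreasing $\widetilde F$ at its continuity points. At such a point $z$, take $T=T_n(z)$ and $K=\exp(\sqrt{\sigma_n})$. Then $\Pi_n(C)\to\widetilde F(z)$ and $\Pi_n(M)\to0$. The bound \eqref{eq:avoid} gives $R_T\ge2\Pi_n(D)-2/K$. If $\widetilde F(z)>0$, then \eqref{eq:reduce}, the inequality $\Err(B)\le\Pi_n(B)+\E L(B)$ and Lemma~\ref{lem:sojourn} give $R_T\le2\Pi_n(C^c)+o(1)$. If $\widetilde F(z)=0$, we use $R_T\le2$. In both cases $R_{T_n(z)}\to2(1-\widetilde F(z))$ along the further subsequence. Each of the two statements in (b) is therefore equivalent to every such $\widetilde F$ being equal to $F$.
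\end{proof}

\section{Applications}
\label{sec:applications}

Throughout this section, $\e\in(0,2)$ is fixed and $z=\Phi^{-1}(1-\e/2)$. All the examples use the following form of Theorem~\ref{thm:length}.

\begin{corollary}\label{cor:edgeworth}
Suppose $\sigma_n\to\infty$, $\chi\in\R$ and, uniformly in $y\in\R$,
\[
\Pi_n(\log w_n\le b_n+y\sigma_n)=\Phi(y)+\frac{\chi(1-y^2)\Phi'(y)}{\sigma_n}+o(1/\sigma_n).
\]
Then $T_\e(\Q_n,\Pi_n)\sim\Lambda(\e/2)\exp\{b_n+z\sigma_n+\chi(z^2-1)\}$.
\end{corollary}

\begin{proof}
The hypothesis gives $\theta_n=O(1/\sigma_n)$. Substituting $y=z+\{s+\chi(z^2-1)\}/\sigma_n$ and expanding at $z$ gives \eqref{eq:local}, with $\kappa_n=\Phi'(z)/\sigma_n$ and $\log u_n=b_n+z\sigma_n+\chi(z^2-1)$.
\end{proof}

\subsection{Application: Gaussian mean mismatches}

Let $\Pi_d=N(\mu_d,I_d)$ and $\Q_d=N(0,I_d)$ with $\norm{\mu_d}\to\infty$. Under $\Pi_d$, the log weight has law $N(\norm{\mu_d}^2/2,\norm{\mu_d}^2)$. Therefore
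\[
T_\e\sim\Lambda(\e/2)\exp\left(\tfrac12\norm{\mu_d}^2+z\norm{\mu_d}\right).
\]

\subsection{Application: Product measures and variance mismatches}

Let $\Pi_d=\pi^{\otimes d}$ and $\Q_d=q^{\otimes d}$. Suppose that, under $\pi$, the variable $\log(d\pi/dq)$ is nonlattice and has a finite third absolute moment. Let $H$, $V$ and $m_3$ be its mean, variance and third central moment. The one-term Edgeworth expansion for nonlattice sums \citep[Section~XVI.4, Theorem~1]{feller} is exactly the hypothesis of Corollary~\ref{cor:edgeworth}, with $b_d=dH$, $\sigma_d^2=dV$ and $\chi=m_3/(6V)$. Hence
\[
T_\e\sim\Lambda(\e/2)\exp\left(dH+z\sqrt{dV}+\frac{m_3}{6V}(z^2-1)\right).
\]
For example, let $\pi=N(0,1)$ and $q=N(0,\tau^2)$ with $c=\tau^{-2}-1\ne0$. The log weight of one coordinate is $\log\tau+cx^2/2$, so $V=c^2/2$ and $m_3=c^3$. This gives
\[
T_\e\sim\Lambda(\e/2)\exp\left(d\log\tau+\frac{cd}2+z|c|\sqrt{\frac d2}+\frac{c(z^2-1)}3\right).
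\]
For a lattice log weight with $V>0$, Theorem~\ref{thm:length} does not apply. The Berry--Esseen theorem still gives $\theta=O(d^{-1/2})$, so Theorem~\ref{thm:formula} determines the risk in the cutoff window with error $O(\log^2(d)/d)$.

\subsection{Application: Bayesian logistic regression}

We use the model of \citet[Section~4.3]{brown}. There are $N$ independent design rows $x_i\in\R^d$. Each consists of an intercept and $d-1$ independent, centered, uniformly bounded coordinates of unit variance. With $\varsigma(t)=1/(1+e^{-t})$, the responses are conditionally independent Bernoulli variables with means $\varsigma(x_i^T\beta^*_d)$, where $\norm{\beta_d^*}$ is bounded. The target $\Pi_N$ is the posterior for a $N(0,\tau^2I_d)$ prior with $\tau$ fixed. The proposal is $\Q_N=N(\widehat\beta_N,\widehat H_N^{-1})$, where $\widehat\beta_N$ is the posterior mode and $\widehat H_N$ is the Hessian of the negative log posterior there. Set
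\[
v_N=\frac12\widehat H_N^{-1/2}\sum_{i=1}^N\varsigma''(x_i^T\widehat\beta_N)(x_i^T\widehat H_N^{-1}x_i)x_i.
\]
Brown obtains the Gaussian profile when $d^{5/3}/N\to0$. Under a somewhat stronger condition, the iteration length itself can be computed from the data with vanishing relative error.

\begin{theorem}\label{thm:logistic}
Suppose $d^{7/4}/N\to0$ and $\norm{v_N}\to\infty$ in probability. Then, in probability over the data,
\[
\frac{T_\e(\Q_N,\Pi_N)}{\exp(\norm{v_N}^2/2+z\norm{v_N})}\to\Lambda(\e/2).
\]
\end{theorem}

\begin{proof}
Let $\mathcal G_N=N(\widehat\beta_N-\widehat H_N^{-1/2}v_N,\widehat H_N^{-1})$, $\sigma_N=\norm{v_N}$ and $\Delta_N=\norm{\Pi_N-\mathcal G_N}_{TV}$. When $d^{5/3}/N\to0$, the estimates in \citet[Appendix~A and the proof of Lemma~10]{brown} give
\[
\sigma_N^2=O_P\left(\frac{d^2}N\right),\qquad
\Delta_N=O_P\left(\frac dN+\sqrt{\frac{d^{3/2}}N+\frac{d^5}{N^3}}\right).
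\]
Hence $\sigma_N\Delta_N=O_P(d^2/N^{3/2}+d^{7/4}/N+d^{7/2}/N^2)$, which tends to zero. By passing to almost surely convergent subsequences, it suffices to treat fixed data with $\sigma_N\to\infty$ and $\sigma_N\Delta_N\to0$.

Write $\log w_N=\log(d\mathcal G_N/d\Q_N)+\log(d\Pi_N/d\mathcal G_N)$, as Brown does. Under $\mathcal G_N$, the first term has law $N(\sigma_N^2/2,\sigma_N^2)$. Since $\int|1-d\mathcal G_N/d\Pi_N|\,d\Pi_N=2\Delta_N$, the second term exceeds $\zeta>0$ in absolute value with $\Pi_N$ probability at most $2\Delta_N/(1-e^{-\zeta})$. Therefore
\[
\sup_y\left|\Pi_N\left(\log w_N\le\tfrac12\sigma_N^2+y\sigma_N\right)-\Phi(y)\right|
\le\frac\zeta{\sigma_N}+\Delta_N+\frac{2\Delta_N}{1-e^{-\zeta}}.
\]
As $\zeta$ is arbitrary, the left side is $o(1/\sigma_N)$. Corollary~\ref{cor:edgeworth} applies with $\chi=0$.
\end{proof}

\section{Comparison with Importance Sampling}
\label{sec:is}

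Let $W=T^{-1}\sum_{s<T}w(Y_s)\delta_{Y_s}$. Self-normalized importance sampling estimates $\Pi$ by $W/W(\X)$, which we take to be $\delta_{Y_0}$ if $W(\X)=0$. Define $R_T^\IS$ and $T_\e^\IS$ as in \eqref{eq:risk} for this estimator. Let
\[
G_p^\IS(x)=1+x\,\phi_p\left(\frac1{1+(1-p)x}\right),
\qquad
\Lambda^\IS(p)=e^{-2}p^{-(2-p)/(1-p)}.
\]

\begin{theorem}\label{thm:is}
Theorems~\ref{thm:formula} and~\ref{thm:length} hold for $R_T^\IS$ and $T_\e^\IS$, with $G_p^\IS$ and $\Lambda^\IS$ in place of $G_p$ and $\Lambda$. In particular, under the hypotheses of Theorem~\ref{thm:length},
\[
\lim_{n\to\infty}\frac{T_\e(\Q_n,\Pi_n)}{T_\e^\IS(\Q_n,\Pi_n)}=\frac{\Lambda(\e/2)}{\Lambda^\IS(\e/2)}.
\]
As $p\downarrow0$, we have $\Lambda(p)\sim e^{-1-\gamma}p^{-2}$, where $\gamma$ is Euler's constant. The limiting ratio therefore tends to $e^{1-\gamma}$ as $\e\downarrow0$.
\end{theorem}

\begin{proof}
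Write $h=1-p$. Then
\[
G_p^\IS(x)=
\begin{cases}
(1-px)+x\{(1+hx)^{-1}-p\}\ge0,&x\le1/p,\\
(1-px)/(1+hx)\le0,&x\ge1/p.
\end{cases}
\]
This function is jointly continuous and satisfies \eqref{eq:Gfacts}. The relations \eqref{eq:sets} and \eqref{eq:avoid} hold for $L=W/W(\X)$ with the same proofs.

We check the conditions of Lemma~\ref{lem:expand}. Let $c=\Pi(C)=h+O(\delta)$ and
\[
\widetilde L(B)=\frac{\Pi(B\cap C)+W(B\cap M)}{c+W(M)}.
\]
If no proposal lies in $D$, then
\[
|L(B)-\widetilde L(B)|\le\frac{|W(B\cap C)-\Pi(B\cap C)|+|W(C)-\Pi(C)|}c.
\]
Both differences in the numerator are centered, with variance at most $\Pi(wI_C)/T\le1/K$. Thus $\E|L(B)-\widetilde L(B)|=O(\delta^2)$ uniformly in $B$. On $C$, the measure $\widetilde L$ is a multiple of $\Pi$. Hence $\widetilde L(\psi)=0$ for the function $\psi$ in \eqref{eq:convex}, and that decomposition gives (i).

Put $\omega_s=w(Y_s)I_M(Y_s)/T$, and define
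\[
\xi_s=\frac{\omega_s}{c+\sum_t\omega_t},\qquad\ell_s=\frac{\omega_s}{c+\omega_s}.
\]
For $B\subseteq C^c$ we have $\widetilde L(B)=\sum_s\xi_sI_B(Y_s)$, which gives (ii). The $\omega_s$ are independent with $\E\sum_s\omega_s=\Pi(M)=O(\delta)$. Also, $\xi_s\le\ell_s\le\omega_s/c$ and $\ell_s-\xi_s\le c^{-2}\omega_s\sum_{t\ne s}\omega_t$. This gives (iii). With $x=T/w(y)$, the left side of (iv) is $x\phi_p(1/(1+cx))$. It differs from $G_p^\IS(x)-1$ by at most $|c-h|/(ch)=O(\delta)$.

This proves the analogue of Theorem~\ref{thm:formula}. The proof of Theorem~\ref{thm:length} then applies without change, and the logarithm of the constant is
\[
\log\frac1p+\int_0^{1/p}\left(\frac1{1+hx}-2p\right)dx=\left(1+\frac1h\right)\log\frac1p-2=\log\Lambda^\IS(p).
\]

It remains to let $p\downarrow0$ in \eqref{eq:Lambda}. Put $x_0=1/(hp^2)$. For $p\le1/2$ and $x\ge x_0$, \eqref{eq:Gclosed} gives $G_p(x)\le2e^{-phx}$, so this range contributes $o(1)$. By \eqref{eq:Gfacts}, $G_p\ge0$ on $(0,1]$ and $G_p\ge-p/h$ everywhere. Dropping the positive part on $(0,x_0]$ therefore changes the integral by $O(p\log x_0)=o(1)$. Integrating \eqref{eq:G} in $x$ gives
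\[
\log\Lambda(p)=\log x_0+\frac1h\int_0^1\sgn(t-p)(1-t)\frac{1-e^{-t/p^2}}t\,dt+o(1).
\]
Let $J(y)=\int_0^y(1-e^{-r})r^{-1}dr$, so that $J(y)=\log y+\gamma+o(1)$ as $y\to\infty$. The last integral equals $J(p^{-2})-2J(p^{-1})-1+o(1)$, which tends to $-1-\gamma$. Hence $\Lambda(p)\sim e^{-1-\gamma}p^{-2}$, while $\Lambda^\IS(p)\sim e^{-2}p^{-2}$.
\end{proof}

\section{Order of the Risk Beyond the Cutoff Window}
\label{sec:order}

Theorem~\ref{thm:formula} is informative when $\log w$ is widely spread and the risk is of order one. We close with a less precise result for the IMH process that needs neither restriction. Let $\rho_T$ be the solution in $(0,1]$ of
\begin{equation}\label{eq:rho}
\Pi\left(1\wedge\frac w{\rho T}\right)=\rho.
\end{equation}
The solution exists and is unique, because the left side is continuous, nonincreasing in $\rho$, and tends to $1$ as $\rho\downarrow0$. This scale is known from independent sampling. The number $T\rho_T$ solves the equation that defines the $K$-function of \citet{klass}, applied to $w$ under $\Q$. The inequality $\rho_T\le\e$ is, up to constants, the integrated coverage condition of \citet{block}.

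\begin{theorem}\label{thm:order}
For every pair $(\Q,\Pi)$ and every $T\ge1$, we have $R_T\le10\rho_T$. If $\beta>0$ and some set $A$ satisfies $\beta\le\Pi(A)\le1-\beta$, then also $R_T\ge c_\beta\rho_T$, where $c_\beta>0$ depends only on $\beta$.
\end{theorem}

One can take $\beta=1/3$ whenever no point has $\Pi$-mass above $2/3$. Some condition is needed, since $R_T=0$ when $\Q=\Pi$ is a point mass. By \eqref{eq:rho}, $\rho_{T_n}\to0$ exactly when $w_n/T_n\to0$ in $\Pi_n$ probability, so the theorem supplies the rate in Brown's convergence criterion. For instance, if $\Pi(w>u)\asymp u^{-\alpha}$ with $0<\alpha<1$, then $R_T\asymp T^{-\alpha/(1+\alpha)}$. The upper bound in \citet[Theorem~3]{brown} gives $T^{-\alpha/(1+2\alpha)}$ in this case.

\begin{proof}
Write $\rho=\rho_T$. By \eqref{eq:rho}, $\Pi(w\wedge\rho T)=\rho^2T$ and $\Pi(w>\rho T)\le\rho$. If $\rho>1/5$, then $R_T\le2\le10\rho$. Otherwise, Lemma~\ref{lem:low} with $u=\rho T$ gives
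\[
R_T\le4\rho(1-\rho)+\frac{2\sqrt6\,\rho}{1-\rho}\le10\rho.
\]

For the lower bound, let $\rho_0>0$ be a small constant depending on $\beta$. Suppose first that $\rho>\rho_0$. The set $B=\{w>\rho^2T/2\}$ satisfies $\rho^2T\le\rho^2T/2+\rho T\,\Pi(B)$. Hence $\Pi(B)\ge\rho/2$, while $\Q(B)\le2/(\rho^2T)$. If $\rho^2T\ge4$, then \eqref{eq:avoid} and the inequality $1-x\ge4^{-x}$ on $[0,1/2]$ give $R_T\ge\rho\,4^{-2/\rho_0^2}$. If $\rho^2T<4$, apply \eqref{eq:avoid} to whichever of $A$ and $A^c$ has $\Q$-mass at most $1/2$. This gives $R_T\ge2\beta\,2^{-4/\rho_0^2}$.

Now suppose $\rho\le\rho_0$, and let $E=\{w>2\rho T\}$. Then $\Q(E)\le\Pi(E)/(2\rho T)\le1/(2T)$, so with probability at least $1/2$ none of the $T$ proposals lies in $E$. If $\Pi(E)\ge\rho/2$, then \eqref{eq:avoid} gives $R_T\ge\rho/2$. We may therefore assume $\Pi(E)<\rho/2$, and then $\rho^2T/2\le\Pi(wI_{E^c})\le2\rho^2T$.

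Given that no proposal lies in $E$, the process is an IMH process on $E^c$ with proposal $\Q'=\Q(\cdot\mid E^c)$ and target $\Pi'=\Pi(\cdot\mid E^c)$. Its weight $w'$ is a multiple of $w$ by a factor in $[1/2,2]$. With $u=4\rho T$ and $\bar w=\Pi'(w')$, we obtain
\begin{equation}\label{eq:truncated}
w'\le u,\qquad\rho^2T/4\le\bar w\le8\rho^2T,\qquad u^2\le64\,T\bar w.
\end{equation}
In the rest of the proof, $\P$ and $a$ refer to this pair, and inner products and norms are taken under $\Pi'$. Let $\psi=I_A-\Pi'(A)$, so that $|\psi|\ge\beta/2$ for small $\rho_0$. Lemma~\ref{lem:low} with $h=1$ gives $\sum_t|\P^t\psi|\le w'+2\bar w$. Let $(X_t')$ be the stationary process, and set $S=\sum_{t<T}\psi(X_t')$ and $k_t=\langle\psi,\P^t\psi\rangle$.

We first bound $\E S^2$ from below, by a finite-sample form of the comparison with importance sampling in \citet{dl}. For bounded $g$,
\[
\langle g,\P g\rangle=\iint\frac{g(x)g(y)}{w'(x)\vee w'(y)}\,\Pi'(dx)\Pi'(dy)+\Pi'\left(\{1-a(w')\}g^2\right).
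\]
The double integral equals $\int_0^\infty\Pi'(gI_{\{w'\le v\}})^2v^{-2}dv\ge0$. Thus $\P$ is positive semidefinite, so $k_t\ge0$. Since $a(v)\le1/v$, we also get $\langle g,(I-\P)g\rangle\le\Pi'(g^2/w')$. The function $\hat\psi=\sum_t\P^t\psi$ solves $(I-\P)\hat\psi=\psi$. Expanding $\langle g-\hat\psi,(I-\P)(g-\hat\psi)\rangle\ge0$ with $g=w'\psi$ gives
\[
\sum_tk_t=\langle\psi,\hat\psi\rangle\ge\Pi'(w'\psi^2)\ge\beta^2\bar w/4.
\]
Moreover, $\sum_t(t+1)k_t=\langle\hat\psi,\hat\psi\rangle\le9u\bar w$. For $\rho_0\le\beta^2/288$, it follows that
\[
\E S^2\ge\sum_{t\ge0}(T-t)k_t\ge\beta^2T\bar w/4-9u\bar w\ge\beta^2T\bar w/8.
\]

Next we bound $\E S^4$. Let $f_i=\psi\,\P^i\psi$ and $\lambda=1-1/u$. Then $\Pi'(f_i)=k_i$ and $\sum_i\norm{f_i}_1\le3\bar w$. Since $a(w')\ge1/u$, \eqref{eq:contract} gives $\norm{f_l}_\infty\le\lambda^l$ and then $|\P^jf_l-k_l|\le2\lambda^{j+l}$. By reversibility, the mixed moment of $\psi$ at four ordered times with gaps $i,j,l$ equals $\langle f_i,\P^jf_l\rangle$. Its absolute value is at most $\norm{f_i}_1(k_l+2\lambda^{j+l})$. Summing over the first time and the three gaps gives
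\[
\E S^4\le24\,T\cdot3\bar w\,(3T\bar w+2u^2).
\]
By \eqref{eq:truncated}, this is at most a universal multiple of $(T\bar w)^2$. H\"older's inequality now gives $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge c\beta^3\rho T$ for a universal $c>0$. Since $\E S=0$, every constant $r$ satisfies $|r|\le\E|S-r|$, and hence $\E|S-r|\ge\E|S|/2$.

Finally, couple the process started from $\Q'$ with $(X_t')$ as in Section~\ref{sec:background}. They agree from the first acceptance of $(X_t')$ onwards. The expected number of times at which they differ is therefore at most $\Pi'(1/a(w'))\le2\bar w\le16\rho^2T$. Undoing the conditioning, we conclude that
\[
R_T\ge2\Err(A)\ge\frac{\E|S|/2-16\rho^2T}T\ge\frac{c\beta^3\rho}2-16\rho^2\ge\frac{c\beta^3\rho}4
\]
once $\rho_0\le c\beta^3/64$.
\end{proof}

\section{Artificial Intelligence Usage Statement}

The text and proofs of this article were produced by the AI system Claude. The numerical value of $\Lambda(1/2)$ is illustrative, and no proof depends on it.

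\begin{thebibliography}{99}

\bibitem[Ben Arous et~al.(2005)]{benarous}
G.~Ben Arous, L.~V. Bogachev and S.~A. Molchanov. Limit theorems for sums of random exponentials. \emph{Probability Theory and Related Fields}, 132:579--612, 2005.

\bibitem[Block and Shetty(2026)]{block}
A.~Block and A.~Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.

\bibitem[Brown(2026)]{brown}
A.~Brown. Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531, 2026.

\bibitem[Chatterjee and Diaconis(2018)]{cd}
S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135, 2018.

\bibitem[Daeijavad and Asoodeh(2026)]{daeijavad}
A.~Daeijavad and S.~Asoodeh. Local and global contraction principles for MCMC mixing. arXiv:2606.03033, 2026.

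\bibitem[Deligiannidis et~al.(2024)]{djkw}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch and G.~Wang. On importance sampling and independent Metropolis-Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

\bibitem[Deligiannidis and Lee(2018)]{dl}
G.~Deligiannidis and A.~Lee. Which ergodic averages have finite asymptotic variance? \emph{Annals of Applied Probability}, 28:2309--2334, 2018.

\bibitem[Feller(1971)]{feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Volume~II, second edition. Wiley, 1971.

\bibitem[Hastings(1970)]{hastings}
W.~K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. \emph{Biometrika}, 57:97--109, 1970.

\bibitem[Klass(1980)]{klass}
M.~J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. \emph{Annals of Probability}, 8:350--367, 1980.

\bibitem[Liu(1996)]{liu}
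J.~S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Statistics and Computing}, 6:113--119, 1996.

\bibitem[Mengersen and Tweedie(1996)]{mengersen}
K.~L. Mengersen and R.~L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Annals of Statistics}, 24:101--121, 1996.

\bibitem[Roberts and Rosenthal(2011)]{roberts}
G.~O. Roberts and J.~S. Rosenthal. Quantitative non-geometric convergence bounds for independence samplers. \emph{Methodology and Computing in Applied Probability}, 13:391--403, 2011.

\bibitem[Shin et~al.(2026)]{shin}
S.~Shin, J.~Pang and K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

\bibitem[Tierney(1994)]{tierney}
L.~Tierney. Markov chains for exploring posterior distributions. \emph{Annals of Statistics}, 22:1701--1728, 1994.

\end{thebibliography}

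\end{document}
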